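# Service Rate Control for Jobs with Decaying Value and Random Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Master and Bambos proved that when a finite set of jobs loses value during service, the optimal service rate is non-decreasing in the backlog. They conjectured that similar properties hold with arrivals. We show that for IID batch arrivals the answer depends on the cost criterion. For total cost until emptying and for average cost, monotonicity holds for every unbounded non-decreasing holding cost, provided the fastest policy empties the system at finite expected cost. For discounted cost, under polynomial growth and moment assumptions, we characterize the holding costs that give monotonicity for every server. If the mean batch size lies strictly between zero and one, this happens at all discount factors exactly when the holding cost, averaged over one batch, is convex and is affine on positive backlogs. Hence convexity is not enough. For Bernoulli arrivals we give an explicit necessary and sufficient condition at each fixed discount factor. In the monotone cases, convex rewards and log-concave batch sizes make the optimal rate valley-shaped in the residual value. An example shows that monotonicity can fail for time-varying arrivals, even with linear holding cost.

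## I. Introduction

A packet with a retransmission limit, a perishable item taken out of storage, and a time-critical medical test all lose value while they are being processed. Master and Bambos [1] modeled such systems by a single server whose completion probability is chosen in each time slot. Their main theorem says that the optimal probability is non-decreasing in the number of remaining jobs. They also gave conditions for monotonicity in the residual value. Their proofs, like those for the related streaming model in [2], need a backlog that never grows. The case of arrivals is left as a conjecture in [1, Sec. V].

Two lines of work suggest what to expect. Stidham and Weber [3] proved monotonicity under undiscounted criteria for a range of queues that move down one job at a time, including some with non-exponential service. They need only a non-decreasing holding cost. For exponential service, a convex non-decreasing holding cost gives monotonicity under discounting as well. Kumar, Lewis and Topaloglu [4, Prop. 3.1] prove this even with Markov-modulated arrivals. Sufficient conditions for controlled M/G/1 queues appear in [5], [6], and counterexamples for a different model, with energy harvesting, appear in [7].

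We add IID batch arrivals to the model of [1]. The first expectation turns out to be correct and the second does not. Under the finiteness assumptions of Sec. II, we prove the following.

1. Without discounting, the optimal rate is non-decreasing in the backlog (Theorem 1). This contains the main theorem of [1]. The proof adapts the first-passage argument of [3].
2. With discounting and mean batch size in $(0,1)$, we find all holding costs that give monotonicity for every server and every discount factor (Theorem 2). Linear costs qualify. Every strictly convex cost fails for some server, at every discount factor close enough to one.
3. For Bernoulli arrivals, we find all holding costs that give monotonicity for every server at a given discount factor (Theorem 3). The test involves no dynamic programming.
4. In these monotone cases, if the reward is convex and the batch size is log-concave, then the optimal rate is first non-increasing and then non-decreasing in the residual value. The turning point is non-increasing in the backlog (Theorem 4).

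Sec. II defines the model, Sec. III gives two examples, and Sec. IV proves the results. Secs. V and VI discuss open questions and conclude.

## II. System Model and Optimal Control

A *server* is a tuple $(V,\mathcal S,c,r)$. Here $V$ is a positive integer, $\mathcal S\subseteq[0,1]$ is finite and non-empty, and $c:\mathcal S\to\mathbb R_{\ge0}$ and $r:\{1,\dots,V\}\to\mathbb R_{>0}$ are non-decreasing. The holding cost $h:\mathbb Z_{\ge0}\to\mathbb R_{\ge0}$ is non-decreasing, with $h(0)=0$. We take $c(\min\mathcal S)=0$. This loses nothing, since a constant can be moved from $c$ into $h(b)$ for $b\ge1$.

The state $(b,v)$ records the backlog and the residual value of the head-of-line job. The empty state is $(0,V)$, and $(b,0)$ means $(b-1,V)$. The numbers of jobs arriving at the ends of successive slots are independent copies of a random variable $A$. Put $p_i=\mathbb P(A=i)$ and $\lambda=\mathbb EA$, and let $N_t$ be the number of arrivals in the first $t$ slots.

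When $b\ge1$, the controller chooses $s\in\mathcal S$ and incurs the expected stage cost
$$G=h(b)+c(s)-sr(v).$$
The next state is $(b+A,0)$ with probability $s$ and $(b+A,v-1)$ otherwise. The empty state costs nothing and leads to $(A,V)$. Policies may depend on the history.

We consider three criteria: total cost up to the first time $\tau_0$ at which the system is empty, long-run average cost, and discounted cost with factor $\beta\in(0,1)$. For $b\ge1$, each has a Bellman equation of the form
$$
J(b,v)=h(b)-\gamma+\min_{s\in\mathcal S}\big\{c(s)-sr(v)+\beta s\,\mathbb EJ(b+A,0)+\beta(1-s)\,\mathbb EJ(b+A,v-1)\big\}. \tag{1}
$$
As in [1], *the* optimal policy $\mu(b,v)$ is the smallest minimizer. We call $\mu$ *monotone* if $b\mapsto\mu(b,v)$ is non-decreasing on $b\ge1$ for each $v$.

For the undiscounted criteria, $\beta=1$. Let $U(x)$ be the expectation of $\sum_{t<\tau_0}(1+h(b_t))$ from state $x$ when $\max\mathcal S$ is always used.

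**Assumption 1** (undiscounted criteria). $h(b)\to\infty$, and $\mathbb EU(b+A,v)<\infty$ for every state $(b,v)$.

**Assumption 2** (discounted criterion). For some integer $k\ge1$, $h(b)=O(b^k)$ and $\mathbb EA^{k+1}<\infty$.

Assumption 1 forces $p_0>0$ and $U<\infty$. It holds, for example, if $h$ is unbounded, Assumption 2 holds, and $\lambda\sum_{j=0}^{V-1}(1-\max\mathcal S)^j<1$. This follows from the usual drift criterion applied to the $(k+1)$st power of the mean remaining work.

For the discounted criterion, $\gamma=0$ and $J(0,V)=\beta\,\mathbb EJ(A,V)$. Since $b_t\le b_0+N_t$, the standard theory applies [8, Sec. 6.10]. The optimal cost is the unique solution of order $O(b^k)$, and $\mu$ attains it.

The next proposition treats the undiscounted criteria. As in [3], average cost is reduced to total cost by subtracting a constant in each slot.

**Proposition 1.** *Under Assumption 1, let $J_\gamma(x)=\inf_\pi\mathbb E_x^\pi\sum_{t<\tau_0}(G_t-\gamma)$ for $\gamma\in\mathbb R$. Then $J_\gamma$ is finite, bounded below, and solves (1), and the minimizing policy attains it. There is a unique $\gamma^\ast$ with $\mathbb EJ_{\gamma^\ast}(A,V)=\gamma^\ast$. It is the minimal average cost, and the minimizing policy for $J_{\gamma^\ast}$ attains it.*

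*Proof.* Choose $L\ge1$ such that $G-\gamma\ge1$ whenever $b>L$. From a state with $b\le L$, a run of $LV$ slots without arrivals empties the system under any policy. So the expected number of slots before $\tau_0$ with $b_t\le L$ is at most $LVp_0^{-LV}$. Hence there is a constant $K_0$ such that
$$\mathbb E\sum_{t<T}(G_t-\gamma)\ge\mathbb ET-K_0 \tag{2}$$
for every policy, initial state and stopping time $T\le\tau_0$. Thus $J_\gamma$ lies between $-K_0$ and a multiple of $U$. Conditioning on the first slot gives (1).

Let $f$ be any finite solution of (1) that is bounded below and vanishes at $(0,V)$. Under its minimizing policy,
$$f(x)=\mathbb E\Big[\sum_{t<n\wedge\tau_0}(G_t-\gamma)+f(x_{n\wedge\tau_0})\Big].$$
By (2), $\mathbb E\tau_0<\infty$. Fatou's lemma then shows that this policy costs at most $f(x)$. Consequently $f\ge J_\gamma$, and the choice $f=J_\gamma$ proves attainment.

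The map $\gamma\mapsto\mathbb EJ_\gamma(A,V)$ is finite, concave and non-increasing, so it has a unique fixed point $\gamma^\ast$. Then $J_{\gamma^\ast}$ satisfies the average-cost optimality equation at every state, including the empty one. It is bounded below, so its minimizing policy has average cost at most $\gamma^\ast$.

For the reverse bound, define $f_K$ like $J_{\gamma^\ast}$, with the extra option of stopping at price $K\ge0$. By (2), $-K_0\le f_K\le\min(K,J_{\gamma^\ast})$. At non-empty states, $f_K$ is the minimum of $K$ and the right side of (1) evaluated at $f_K$. Since $\mathcal S$ is finite, the increasing limit of $f_K$ solves (1). By the second paragraph, this limit is $J_{\gamma^\ast}$.

It follows that $\gamma_K=\mathbb Ef_K(A,V)$ increases to $\gamma^\ast$. For every state $x$ and every action, the next state $x'$ satisfies
$$f_K(x)+\gamma_K\le G+\mathbb Ef_K(x').$$
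Since $f_K$ is bounded, summing shows that every policy has average cost at least $\gamma_K$. Let $K\to\infty$. ∎

We use $J=J_0$ for total cost and $J=J_{\gamma^\ast}$ for average cost.

## III. Numerical Examples

Two examples, both computable by hand, show how arrivals can destroy monotonicity.

**A scheduled batch.** In this example only, the arrivals are not identically distributed. Take $h(b)=b$, $V=3$, $r\equiv2$, and $\mathcal S=\{0,\frac12,1\}$ with costs $0,3,7$. A single batch of nine jobs joins the back of the queue after $n$ more slots, where $n\le0$ means that it is already present. We minimize the total cost of clearing all jobs.

Let $W_n(b,v)$ be the optimal cost with $b$ original jobs left, minus the optimal cost of clearing the batch alone. Then $W_n(0,3)=0$ and
$$W_n(b,v)=b+9\,\mathbb I_{\{n\le0\}}+W_{n-1}(b,0)+\psi\big(W_{n-1}(b,v-1)-W_{n-1}(b,0)\big),$$
where $\psi(x)=\min\{x,\,2+x/2,\,5\}$. The three terms correspond to $s=0,\frac12,1$.

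For $v\ge1$ we have $W_0(1,v)\ge10$ and $W_1(2,v)\ge12$. The recursion then gives
$$
\begin{gathered}
W_1(1,2)=W_1(1,3)=W_2(1,3)=6,\qquad W_3(1,3)=3,\\
W_2(2,2)=W_2(2,3)=W_3(2,3)=13,\qquad W_3(2,1)=8,\qquad W_3(3,1)=16.
\end{gathered}
$$
At $n=4$, the argument of $\psi$ is $8-3=5$ in state $(2,2)$ and $16-13=3$ in state $(3,2)$. The unique optimal rates are $\frac12$ and $0$. So the larger backlog is served more slowly, although the holding cost is linear and there is no discounting.

**Discounting.** Take $h(b)=b^2$, $\beta=0.9$, and Bernoulli arrivals with $\lambda=\frac12$. Consider an idealized server that either completes a fresh job at once for the price $99$ or keeps it forever. The proof of Theorem 3 shows that always paying is optimal. The marginal costs of the first three jobs are then $100$, about $87.3$, and about $80.5$. They decrease because the payment for a later job is discounted. Lemma 1 converts this effect into a non-monotone policy for an actual server.

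## IV. Monotonicity of the Optimal Policy

For a function $f$ of the backlog, write
$$\Delta f(b)=f(b+1)-f(b),\qquad Pf(b)=\mathbb Ef(b+A).$$
When $\beta<1$, let $R=\sum_{t\ge0}\beta^tP^t=(I-\beta P)^{-1}$. These operators commute. Always using $\min\mathcal S$ shows that, under discounting,
$$J(b,v)\le Rh(b). \tag{3}$$

The functions $\sigma_v$ and $g$ below extend those of [1].

**Definition 1.** Let $d=\Delta h$ and $\bar d=Pd$. For $b\ge1$, let
$$
\begin{aligned}
\sigma_v(b)&=J(b,v)-J(b-1,V),\qquad z=\sigma_V,\qquad y_v=r(v)+\beta P\sigma_{v-1},\\
H(b)&=h(b)-\gamma+\beta\,\mathbb EJ(b-1+A,V)-J(b-1,V),\\
u&=\Delta H=d-(I-\beta P)z,\qquad \kappa(b)=\bar d(b)-\bar d(b-1).
\end{aligned}
$$
Also let $\phi(y)=\min_{s}\{c(s)+(1-s)y\}$, and let $g(y)$ be the smallest minimizer.

Note that $\sigma_0=0$ and that $\phi$ is concave with slopes in $[0,1]$. The function $g$ is non-decreasing [1, Prop. 2].

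**Proposition 2.** *We have $\mu(b,v)=g(y_v(b))$ and*
$$\sigma_v=H-r(v)+\phi(y_v). \tag{4}$$
*There are functions $\theta_v$ with values in $[0,1]$ such that*
$$\Delta\sigma_v=u+\beta\theta_v\,P\Delta\sigma_{v-1}. \tag{5}$$
*If $Pu\ge0$, then every $y_v$ is non-decreasing and $\mu$ is monotone.*

*Proof.* Subtracting $J(b-1,V)$ from (1) gives the first two claims. Taking differences in (4) gives (5), with $\theta_v(b)$ a secant slope of $\phi$. If $Pu\ge0$, apply $P$ to (5) and use induction on $v$ to get $P\Delta\sigma_v\ge0$. ∎

We next compare first passages from adjacent levels, following [3]. Let $Y_t=b_t-b_0$, and let $\tau$ be the first time that $Y_t=-1$. Up to $\tau$, the controlled dynamics of $(Y_t,v_t)$ do not depend on $b_0\ge1$. For a policy $\pi$ for this process, started at $(0,v)$, put
$$D_\pi(b)=\mathbb E^\pi\sum_{t<\tau}\beta^t\big[d(b+Y_t)-(1-\beta)z(b)\big].$$

**Proposition 3.** *For $b,v\ge1$, there are policies $\pi,\pi'$ with $D_\pi(b)\le\Delta\sigma_v(b)\le D_{\pi'}(b)$.*

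*Proof.* Starting from $(b,v)$, the state at time $\tau$ is $(b-1,V)$. The principle of optimality and the identity $1-\beta^\tau=(1-\beta)\sum_{t<\tau}\beta^t$ give
$$\sigma_v(b)=\min_\pi\mathbb E^\pi\sum_{t<\tau}\beta^t\big[h(b+Y_t)+c(s_t)-s_tr(v_t)-\gamma-(1-\beta)J(b-1,V)\big].$$
When $\beta=1$, the minimum is over policies with $\mathbb E\tau<\infty$. Replacing $b$ by $b+1$ changes the objective by $D_\pi(b)$. Take $\pi$ optimal for $b+1$ and $\pi'$ optimal for $b$. ∎

**Theorem 1.** *Under Assumption 1, $\mu$ is monotone for both the total-cost and the average-cost criterion.*

*Proof.* With $\beta=1$, Proposition 3 gives $\Delta\sigma_v\ge0$. So every $y_v$ is non-decreasing, and so is $g(y_v)$. ∎

For $A\equiv0$ this is Theorem 1 of [1], since values of $h$ above the initial backlog play no role.

Under discounting, the term $(1-\beta)z(b)$ can outweigh the marginal holding cost. We use the following family of tests to detect when it does. For $C\in[0,\infty]$, let $F$ be the unique $O(b^k)$ solution of
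$$F(0)=\beta PF(0),\qquad F(b)=\min\{Rh(b),\ h(b)+C+\beta PF(b-1)\}\quad(b\ge1). \tag{6}$$
This is the Bellman equation of the idealized server of Sec. III with price $C$. We have $F\le Rh$. Put
$$z_F(b)=F(b)-F(b-1),\qquad u_F=d-(I-\beta P)z_F.$$

**Lemma 1.** *Let Assumption 2 hold and $\beta<1$. If $Pu_F(b)<0$ for some $C$ and some $b\ge1$, then there is a server with $\mu(b,2)>\mu(b+1,2)$. Both optimal actions are unique.*

*Proof.* Let $H_F(m)=h(m)+\beta PF(m-1)-F(m-1)$, so that $\Delta H_F=u_F$. Choose $\xi$ and $\rho$ with
$$\beta PH_F(b+1)<\xi<\beta PH_F(b),\qquad \rho>|\xi|.$$
For $n\ge3$ and $\epsilon=n^{-2}$, define a server by $V=n$, $\mathcal S=\{0,\epsilon,1-\epsilon\}$, and
$$r(v)=\rho+n\,\mathbb I_{\{v=n\}},\qquad c(\epsilon)=\epsilon(\rho+\xi),\qquad c(1-\epsilon)=C+(1-\epsilon)(\rho+n).$$
Omit the last action if $C=\infty$. Both $c$ and $r$ are non-decreasing. As $n\to\infty$, the net cost $c(s)-sr(v)$ of action $\epsilon$ tends to zero uniformly in $v$. The net cost of action $1-\epsilon$ equals $C$ at $v=n$ and tends to infinity at all other $v$.

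The optimal costs $J_n$ are uniformly bounded below and satisfy (3). Pass to a subsequence along which $J_n(m,n-j)$ converges to some $F_j(m)$ for all $m\ge1$ and $j\ge0$, and also for $m=j=0$.

For $j\ge1$, dominated convergence in (1) gives $F_j=h+\beta PF_{j+1}$ on $m\ge1$. Iterating shows that $F_j=Rh$ there. The limiting equation for $F_0$ is then (6), so $F_0=F$.

By (4), $y_2\to\rho+\beta PH_F$ pointwise. At $v=2$ the controller minimizes $c(s)-sy_2$. This equals $0$ for $s=0$, equals $\epsilon(\rho+\xi-y_2)$ for $s=\epsilon$, and tends to infinity for $s=1-\epsilon$. For large $n$ in the subsequence, the unique minimizer is therefore $\epsilon$ at $b$ and $0$ at $b+1$. ∎

For $C=\infty$ we have $F=Rh$ and $Pu_F=\kappa$. So at any $\beta<1$,
$$\text{monotonicity for every server requires }\kappa\ge0. \tag{7}$$
When $\beta$ is allowed to approach one, much more is required.

**Theorem 2.** *Let Assumption 2 hold and $0<\lambda<1$. For discounted cost, the following are equivalent.*

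1. *For every $\beta\in(0,1)$ and every server, $\mu$ is monotone.*
2. *There is a sequence $\beta_n\uparrow1$ such that, at each $\beta_n$, $\mu$ is monotone for every server.*
3. *$\kappa(1)\ge0$, and $\kappa(b)=0$ for all $b\ge2$.*

*In particular, a convex $h$ has these properties if and only if it is affine on $\{1,2,\dots\}$.*

*Proof.* Clearly 1 implies 2.

*3 implies 1.* Put $\eta=\bar d(1)$. Define $\tilde h(0)=0$ and $\tilde h(b)=\eta b-\kappa(1)/p_0$ for $b\ge1$. Then $P(\tilde h-h)$ is a constant $K$. Substitution in the Bellman equation shows that replacing $h$ by $\tilde h$ adds $(\tilde h-h)(b)+\beta K/(1-\beta)$ to $J(b,v)$. This leaves every $y_v$ unchanged. Proposition 3 does not use the sign of $h$, so we may work with $\tilde h$. Thus $d(b)=\eta$ for $b\ge1$, and $h(b)\le\eta b$.

Let $\zeta=\eta/(1-\beta)$. Then $D_\pi(b)=(1-\mathbb E^\pi\beta^\tau)(\zeta-z(b))$. By Proposition 3, $\Delta\sigma_v(b)$ lies between $0$ and $\zeta-z(b)$. In particular, $z(b+1)$ lies between $z(b)$ and $\zeta$. If $z(1)\le\zeta$, it follows that $z\le\zeta$ everywhere and that every $\sigma_v$ is non-decreasing, as required.

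Suppose instead that $z(1)>\zeta$. Then $z\ge\zeta$ everywhere, and the equation at the empty state gives
$$(1-\beta)J(0,V)=\beta\,\mathbb E\sum_{j=1}^Az(j)\ge\beta\lambda\zeta.$$
Hence
$$J(1,V)>\zeta+\frac{\beta\lambda\zeta}{1-\beta}=\sum_{t\ge0}\beta^t\eta(1+\lambda t).$$
But always using $\min\mathcal S$ costs at most the last sum. This is a contradiction.

*2 implies 3.* By (7), $\bar d$ is non-decreasing, with a limit $\bar d(\infty)\le\infty$. Suppose that 3 fails, so that $\bar d(1)<\bar d(\infty)$.

Let $Z_t=N_t-t$, and let $T$ be its first hitting time of $-1$. This walk has negative drift and a finite moment of order $k+1$, so $\mathbb E\sum_{t<T}(1+Z_t)^k<\infty$. We can therefore choose $\eta\in(0,\bar d(\infty))$ with
$$\mathbb E\sum_{t<T}\big[\bar d(1+Z_t)-\eta\big]<0. \tag{8}$$
Indeed, any large $\eta$ works if $\bar d(\infty)=\infty$. Otherwise any $\eta$ close to $\bar d(\infty)$ works, because of the term $t=0$.

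Take $C=\eta/(1-\beta)$. Since $N_t\to\infty$, we have $(1-\beta)R\bar d(0)\to\bar d(\infty)$ as $\beta\uparrow1$. So for $\beta$ close to one, $C\le\beta R\bar d(b-1)$ for all $b\ge1$. Equivalently,
$$h(b)+C+\beta PRh(b-1)\le Rh(b).$$
Because $F\le Rh$, the second term in (6) attains the minimum for every $b\ge1$. It follows that
$$z_F(1)=h(1)+C,\qquad z_F(b+1)=d(b)+\beta Pz_F(b),\qquad u_F=\Delta z_F.$$
Iterating the middle equation up to time $T$ gives
$$z_F(b+1)=\mathbb E\sum_{t<T}\beta^td(b+Z_t)+\chi z_F(b),\qquad\chi=\mathbb E\beta^T.$$
In particular, $z_F(b)\ge C\chi^{b-1}$. Subtracting $z_F(b)$ and averaging over $b=1+A$ gives
$$Pu_F(1)\le\mathbb E\sum_{t<T}\beta^t\big[\bar d(1+Z_t)-\eta\,\mathbb E\chi^A\big].$$
As $\beta\uparrow1$, the right side converges to the negative number in (8). Lemma 1 now gives a non-monotone server for every $\beta$ close enough to one, contradicting 2.

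Finally, if $h$ is convex then $\kappa(b)\ge p_0[d(b)-d(b-1)]\ge0$. This gives the last assertion. ∎

At a fixed discount factor, some curvature can be tolerated. For Bernoulli arrivals we determine exactly how much.

**Theorem 3.** *Let $A$ be Bernoulli with mean $\lambda\in[0,1)$, let $h$ have polynomial growth, and fix $\beta\in(0,1)$. Put $q=1-\lambda$ and*
$$a=\beta R\kappa,\qquad \alpha_0=\frac{\lambda}{1-\beta\lambda}\Big(\beta q-\frac{1-\beta}{1-\beta\lambda}\Big),\qquad\alpha_1=\frac{\beta\lambda^2}{1-\beta\lambda}.$$
*The discounted optimal policy is monotone for every server if and only if, for all $b\ge1$,*
$$\kappa(b)\ge0\quad\text{and}\quad\kappa(b)\ge\max(\alpha_0,0)\,a(b)+\alpha_1a(b+1). \tag{9}$$

*Proof.* *Step 1: two identities.* For any function $\ell$ on $\{1,2,\dots\}$, define
$$\Psi_\ell=\kappa+(I-\beta P)P\ell,\qquad M_\ell(b)=a(b)+\beta P\ell(b)-\ell(b+1).$$
If $\ell(b)=Rd(b-1)-z(b)$, then substitution in $u=d-(I-\beta P)z$ gives
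$$Pu=\Psi_\ell,\qquad\Delta z-u=M_\ell. \tag{10}$$
The same holds with $z_F,u_F$ in place of $z,u$.

For Bernoulli arrivals, the definitions read
$$
\begin{gathered}
\Psi_\ell(b)=\kappa(b)+q(1-\beta q)\ell(b)+\lambda(1-2\beta q)\ell(b+1)-\beta\lambda^2\ell(b+2),\\
(1-\beta\lambda)\ell(b+1)=\beta q\ell(b)+(a-M_\ell)(b).
\end{gathered}
$$
Use the second line to eliminate $\ell(b+2)$ from the first. This gives
$$\Psi_\ell(b)=\kappa(b)+q(1-\beta q)\ell(b)-\alpha_0(1-\beta\lambda)\ell(b+1)-\alpha_1(a-M_\ell)(b+1). \tag{11}$$
Eliminating $\ell(b+1)$ as well gives
$$\Psi_\ell(b)=\kappa(b)+q\omega\,\ell(b)-\alpha_0(a-M_\ell)(b)-\alpha_1(a-M_\ell)(b+1), \tag{12}$$
where
$$\omega=1-\beta q-\beta\alpha_0=\frac{1-\beta}{(1-\beta\lambda)^2}>0.$$

*Step 2: necessity.* By (7), $\kappa\ge0$. Hence $a\ge0$ and $R\bar d$ is non-decreasing. Fix $j\ge1$, take $C=\beta R\bar d(j-1)$, and let $\Lambda=Rh-F\ge0$. By (6), $\Lambda(0)=\beta P\Lambda(0)$ and
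$$\Lambda(b)=\max\{0,\ \beta R\bar d(b-1)-C+\beta P\Lambda(b-1)\}\qquad(b\ge1).$$
For $b\le j$ we have $\beta R\bar d(b-1)\le C$. Since $A\le1$, this gives $\max_{b\le j}\Lambda(b)\le\beta\max_{b\le j}\Lambda(b)$, so $\Lambda$ vanishes on $b\le j$. For $b\ge j$, the second term attains the maximum.

The function $\ell(b)=Rd(b-1)-z_F(b)$ equals $\Lambda(b)-\Lambda(b-1)$. It therefore satisfies $\ell(b)=0$ for $b\le j$, and $M_\ell(b)=0$ for $b\ge j$. Taking $j=b$ in (12) gives
$$Pu_F(b)=\kappa(b)-\alpha_0a(b)-\alpha_1a(b+1).$$
Taking $j=b+1$ in (11) gives
$$Pu_F(b)=\kappa(b)-\alpha_1a(b+1).$$
By Lemma 1, both numbers must be non-negative. This is (9).

*Step 3: a positive linear system.* Now assume (9), fix a server, and let $\ell(b)=Rd(b-1)-z(b)$. The function $\Lambda=Rh-J(\cdot,V)$ is non-negative by (3). The equation at the empty state gives $\Lambda(0)=\beta\lambda\Lambda(1)/(1-\beta q)\le\Lambda(1)$. Hence $\ell(1)=\Lambda(1)-\Lambda(0)\ge0$.

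For each $b$, define a randomized stopping time $T_b\in\{0,\dots,V-1\}$ for the arrival process by
$$\mathbb P(T_b>t\mid N_0,N_1,\dots)=\prod_{i=0}^t\theta_{V-i}(b+N_i),\qquad0\le t\le V-2.$$
Iterating (5) and using (10), we obtain
$$M_\ell(b)=\beta\,\mathbb E\sum_{t<T_b}\beta^t\Psi_\ell(b+N_t). \tag{13}$$
For any function $\ell$, we have $\beta\Psi_\ell=(I-\beta P)(a+\beta P\ell)$, so the sum in (13) telescopes in expectation. Thus, for any function $\ell$ and any $b$, equation (13) is equivalent to
$$\ell(b+1)=\mathbb E\big[\beta^{T_b}(a+\beta P\ell)(b+N_{T_b})\big]. \tag{14}$$

Keep $\ell(1)$ and the stopping times fixed. Then (14) is a linear system $\ell=f+Q\ell$ in the unknowns $\ell(2),\ell(3),\dots$, with $f\ge0$. The matrix $Q$ is non-negative, has row sums at most $\beta$, and satisfies $Q(n,n')=0$ for $n'>n+V$. Since $\ell$ has polynomial growth, $\ell=\sum_{i\ge0}Q^if$.

For $L\ge2$, let $\ell_L$ satisfy $\ell_L(1)=\ell(1)$, equation (14) for $b<L$, and $\ell_L(n)=0$ for $n>L$. It is given by the same series, restricted to index paths that never exceed $L$. Hence $0\le\ell_L\uparrow\ell$.

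*Step 4: sufficiency.* Write $\Psi,M$ for $\Psi_{\ell_L},M_{\ell_L}$. We prove $\Psi\ge0$ by downward induction on $b$. By definition, $\Psi(b)=\kappa(b)\ge0$ for $b>L$, and $M(b)\ge0$ for $b\ge L$. For $b<L$, equation (13) holds for $\ell_L$.

Suppose that $\Psi\ge0$ above $b$, but $x=\Psi(b)<0$. Since $\mathbb P(N_t=0)=q^t$, the facts just listed give
$$M(b+1)\ge0,\qquad M(b)\ge\frac{\beta x}{1-\beta q}.$$
If $\alpha_0\le0$, then (9) and (11) give $x\ge0$. If $\alpha_0>0$, then (9) and (12) give
$$x\ge\alpha_0M(b)\ge\frac{\beta\alpha_0}{1-\beta q}\,x>x,$$
where the last step uses $\omega>0$. Either case is a contradiction, so $\Psi\ge0$.

Letting $L\to\infty$ gives $Pu=\Psi_\ell\ge0$. Proposition 2 completes the proof. ∎

Without arrivals, (9) says exactly that $h$ is convex. With arrivals, the quadratic cost has a sharp threshold.

**Corollary 1.** *For $h(b)=b^2$ and Bernoulli arrivals with $\lambda<1$, put $x=\beta\lambda$. The discounted optimal policy is monotone for every server if and only if*
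$$1-\beta\ge\max\Big\{x(1-x),\ \frac{x^2}{1-x}\Big\}.$$

*Proof.* Here $\kappa\equiv2$ and $a\equiv2\beta/(1-\beta)$. So (9) says that both
$$\beta\alpha_1=\frac{x^2}{1-x}\qquad\text{and}\qquad\beta(\alpha_0+\alpha_1)=\frac{\beta x}{1-x}-\frac{(1-\beta)x}{(1-x)^2}$$
are at most $1-\beta$. The second inequality simplifies to $x(1-x)\le1-\beta$. ∎

The largest admissible arrival rate is about $0.125$ at $\beta=0.9$ and about $0.0102$ at $\beta=0.99$.

We finally consider the residual value. For constant rewards and no arrivals, Theorem 3 of [1] shows that $v\mapsto\mu(b,v)$ is non-decreasing or non-increasing. We allow arrivals and convex rewards, which include linear and exponential decay.

Call $A$ *log-concave* if its support is an interval containing $0$ and $p_i^2\ge p_{i-1}p_{i+1}$ for $i\ge1$. Binomial, Poisson and geometric laws with $p_0>0$ qualify. Let $\mathcal F$ be the class of functions $f$ on $\{1,2,\dots\}$ for which $\min(f,0)$ is non-decreasing. The next lemma is a form of the variation-diminishing property [9].

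**Lemma 2.** *If $A$ is log-concave, $f\in\mathcal F$ and $P|f|<\infty$, then $Pf\in\mathcal F$.*

*Proof.* Fix $b$. Let $\xi=\min(Pf(b),0)$ and $w=f-\xi$. Then $Pw(b)\ge0$, and $w$ stays non-negative once it becomes non-negative. So there is a least $j\ge0$ with $w(b+j)\ge0$, and it satisfies $p_j>0$.

Put $p_{-1}=0$. By log-concavity, $p_{i-1}p_j-p_ip_{j-1}$ is non-positive for $i<j$ and non-negative for $i\ge j$. Multiplying by $w(b+i)$ and summing over $i\ge0$ gives
$$p_jPw(b+1)\ge p_{j-1}Pw(b)\ge0.$$
Hence $Pf(b+1)\ge\xi$. ∎

**Theorem 4.** *Suppose that $r$ is convex and $A$ is log-concave. Consider the setting of Theorem 1, of Theorem 2 with its condition 3, or of Theorem 3 with (9). Then there is a non-increasing function $v^\ast:\{1,2,\dots\}\to\{1,\dots,V\}$ such that $v\mapsto\mu(b,v)$ is non-increasing on $\{1,\dots,v^\ast(b)\}$ and non-decreasing on $\{v^\ast(b),\dots,V\}$.*

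*Proof.* In each setting we proved that every $y_v$ is non-decreasing in $b$. Let $e_v=y_{v+1}-y_v$ for $1\le v<V$. By (4), for $v\le V-2$,
$$e_{v+1}=\rho_v+\beta P(\vartheta_ve_v), \tag{15}$$
where
$$\rho_v=[r(v+2)-r(v+1)]-\beta[r(v+1)-r(v)],\qquad\vartheta_v=\int_0^1\phi'_+\big((1-t)y_v+ty_{v+1}\big)\,dt.$$
Since $r$ is convex and non-decreasing, $\rho_v\ge0$. Since $\phi$ is concave and non-decreasing, $\vartheta_v$ is non-negative and non-increasing in $b$.

The function $e_1=y_2-r(1)$ belongs to $\mathcal F$. This class is closed under multiplication by non-negative non-increasing functions and under addition of non-negative constants. So Lemma 2 and (15) give $e_v\in\mathcal F$ for every $v$. The integrability needed in Lemma 2 follows from (4).

Suppose that $e_v(b)\ge0$. Then $e_v(b')\ge0$ for all $b'\ge b$. By (15), $e_{v'}(b')\ge0$ for all $v'\ge v$ and $b'\ge b$. Let $v^\ast(b)$ be the least $v$ with $e_v(b)\ge0$, or $V$ if there is none. Then $v^\ast$ is non-increasing, and $v\mapsto y_v(b)$ has the stated shape. Applying $g$ finishes the proof. ∎

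Equation (15) also covers concave rewards in the original model, where $A\equiv0$ and $\beta=1$. There $\rho_v\le0$, so $e_v(b)\le0$ implies $e_{v+1}(b)\le0$. Hence $v\mapsto\mu(b,v)$ is first non-decreasing and then non-increasing. This applies to the logarithmic reward in the non-monotone example of [1, Fig. 1(d)].

## V. Future Work

Theorem 3 is limited to Bernoulli arrivals. For batch arrivals, Lemma 1 still gives necessary conditions at each discount factor, but we do not know whether they are sufficient. The servers in that lemma have long lifetimes and an abrupt loss of value. A wider class of holding costs may therefore be admissible when $V$ is bounded or $r$ is constant. It also remains open whether Theorem 4 needs log-concavity, and which time-varying arrival processes preserve Theorem 1.

## VI. Conclusion

Under the stated finiteness assumptions, the backlog monotonicity of [1] extends to IID batch arrivals for total and average cost. It extends to discounted cost when the holding cost is linear. Convex holding costs, which suffice for exponential service, do not suffice when value decays. For Bernoulli arrivals, condition (9) describes exactly the holding costs that preserve monotonicity for every server. In the monotone cases, convex rewards and log-concave batches also give a valley-shaped dependence on the residual value.
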